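# Approximation Fixpoint Theory Beyond the Most Refined Approximation Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation Fixpoint Theory (AFT) assigns a well-founded fixpoint to a non-monotonic operator. Vanbesien, Bogaerts and Denecker recently made this fixpoint more precise by replacing intervals with richer approximation spaces. They left open how far such refinement goes and what it costs. We show that their *flowers* are the limit: among their frameworks whose approximants are sets and whose bounds include those of intervals, none has a more precise well-founded fixpoint. For propositional normal logic programs, reasoning at this limit is PSPACE-complete. We then give a construction that uses no approximation space. For every operator on a bounded-complete cpo, it is at least as precise as all these spaces and retains all stable fixpoints. It can be exact when none of the spaces decides a single atom. For propositional normal programs it is nevertheless computable in polynomial time with an NP oracle, and under randomized reductions it has the same complexity as the ultimate well-founded semantics on intervals.

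## 1 Introduction

A logic program, an auto-epistemic theory or an argumentation framework determines an operator on a partially ordered set, the *exact space*. When the operator is not monotone, iterating it can produce conclusions that later lose their justification. Approximation Fixpoint Theory (Denecker, Marek and Truszczyński 2000) avoids this by maintaining an interval of states that are still possible, and drawing only conclusions that hold throughout the interval. The process ends in the *well-founded fixpoint*. Its outcome depends on the chosen approximator, but there is a best choice, the *ultimate* approximator (Denecker, Marek and Truszczyński 2004).

**Refining the Approximation Space.** Even the ultimate approximator can fail, because an interval may be too coarse to record what is known. Vanbesien, Bogaerts and Denecker (2025) therefore axiomatized more general approximation spaces. Their main instance is the space of *flowers*, which have one least element and possibly many maximal ones. They ordered spaces by precision and proposed to refine the space step by step, weighing accuracy against cost. They left the reach of this hierarchy and its complexity for future work. The following examples illustrate what is at stake.

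**Motivating Example from Auto-Epistemic Logic.**

**Example 1** (Bogaerts, Vennekens and Denecker 2016). Consider the theory
$$\{\,q\Leftrightarrow\neg Kp,\quad r\Leftrightarrow\neg Kq\,\}.$$

An agent with this theory should know $q$ and $\neg r$, and nothing about $p$. Intervals do not find this belief state. Bogaerts et al. recovered it with *well-founded sets*, a separate method that uses arbitrary subsets of the exact space. Vanbesien et al. observed that flowers also recover it. One would like to know whether a general theorem lies behind this, and whether yet finer spaces help when flowers fail.

**Motivating Example from Logic Programming.**

**Example 2.** Consider the program
$$q\leftarrow\neg p.\qquad r\leftarrow\neg q.\qquad s\leftarrow q.\qquad t\leftarrow r.\qquad p\leftarrow s,t.$$

To obtain $p$ we need $s$, which rests on $q$, and $t$, which rests on the absence of $q$. So $p$ should be false and the model should be $\{q,s\}$. If we delete $t$ and write $p\leftarrow s,r$, flowers find this model. For the program as given, they decide no atom.

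*Safe inductions* (Denecker, Bogaerts and Vennekens 2017; Bogaerts, Vennekens and Denecker 2018) are the closest earlier attempt to do without approximants. They derive an atom once it remains derivable however the rules are applied afterwards. We borrow this idea, but it is not enough by itself. In Example 2, accumulating rule heads eventually produces all five atoms, so neither $q$ nor $r$ is safe. Safe conclusions can also be circular. For $\{a\leftarrow a,\ a\leftarrow\neg b,\ b\leftarrow a\}$ they give $\{a,b\}$, where $a$ is supported only by itself.

**Our Contributions.** We consider all *refined frameworks*: the frameworks of Vanbesien et al. whose approximants are sets and whose bounds include those of intervals (Definition 3).

Section 3 shows that this hierarchy has a top. For every operator on a bounded-complete cpo, flowers give the most precise well-founded fixpoint. We describe it in closed form and prove that it is exact for a class of iterated inductions that contains Example 1.

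Section 4 goes beyond this top. We replace approximation spaces by *horizons*, of which there is always a least one. Its well-founded fixpoint is at least as precise as that of every approximator in every refined framework. It retains all stable fixpoints, draws no circular conclusions, and solves Example 2.

Section 5 determines the costs for propositional normal programs. Reasoning with flowers is PSPACE-complete, and so is deciding whether any refined framework yields an exact model. The least horizon needs only polynomial time with an NP oracle, and under randomized reductions it is no harder than the ultimate approximator on intervals. In this worst-case sense, the expected trade-off between precision and cost disappears.

Section 2 fixes the terminology. Complete proofs are in the supplementary material at the end.

## 2 Preliminaries

Throughout, $\langle C,\le\rangle$ is a *bounded-complete cpo*: every chain has a least upper bound (lub) and every non-empty set has a greatest lower bound (glb). It follows that $C$ has a least element $\bot$ and that every set with an upper bound has a lub. We write $x^\uparrow=\{y\mid x\le y\}$, $x^\downarrow=\{y\mid y\le x\}$ and $[x,z]=x^\uparrow\cap z^\downarrow$. A set is *convex* if it includes $[x,z]$ whenever it contains $x$ and $z$.

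We fix an arbitrary operator $O:C\to C$ and write $O[X]$ for the image of $X$. A set $X$ is *invariant* if $O[X]\subseteq X$.

For a normal logic program $P$, the exact space consists of the sets of atoms under $\subseteq$. The operator $T_P$ maps $x$ to the set of heads of rules whose bodies hold in $x$. For an auto-epistemic theory, the exact space consists of the sets of interpretations under $\supseteq$. There $K\varphi$ holds in $Q$ if $\varphi$ holds in all members of $Q$, and $O(Q)$ is the set of models of the theory after its modal atoms have been evaluated in $Q$.

**Definition 1 (Induction).** An *induction from $x$* is a sequence $(x_i)_{i\le\beta}$ such that

- $x_0=x$;
- $x_i\le x_{i+1}\le O(x_i)$ for $i<\beta$;
- $x_\lambda=\operatorname{lub}\{x_i\mid i<\lambda\}$ for non-zero limit ordinals $\lambda\le\beta$.

We write $x\leadsto z$ if some induction from $x$ ends in $z$.

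The relation $\leadsto$ is reflexive and transitive. This is the usual notion of monotone induction, applied to an operator that need not be monotone. Similar sequences underlie the computations of Liu et al. (2010). An induction cannot continue from a state $x_i\not\le O(x_i)$, where an earlier conclusion has lost its support.

**Definition 2 (Founded Element).** An element $t$ is *founded* if there is an induction $(y_j)_{j\le\beta}$ from $\bot$ to $t$ such that $y_{j+1}\le O(z)$ for all $j<\beta$ and all $z\in[y_j,t]$. A *stable fixpoint* is a founded fixpoint of $O$.

Thus a fixpoint $t$ is stable iff it is the least fixpoint of the monotone map $y\mapsto\operatorname{glb}O[[y,t]]$ on $[\bot,t]$. On complete lattices these are the ultimate stable fixpoints of Denecker, Marek and Truszczyński (2004). They include the stable models of a normal program.

A *flower* is a convex set that has a least element and contains the lubs of its non-empty chains. A non-empty intersection of flowers is a flower. Indeed, their least elements are bounded by any common point, and by convexity their lub lies in each of the flowers.

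An *approximation framework* $\langle\mathcal L,\mathcal U,\mathcal B,\preceq\rangle$ (Vanbesien et al. 2025, Definition 9) has a bounded-complete cpo $\mathcal L$ of lower bounds, a complete lattice $\mathcal U$ of upper bounds, and a set $\mathcal B$ of approximants with a precision order $\le_p$. Bounds $l\preceq u$ combine into an approximant $(l,u)$, and every approximant $X$ decomposes as $(X^{\mathcal L},X^{\mathcal U})$. Of the remaining axioms we need two.

- *Chain Interlattice Lub Property.* If all members of a chain in $\mathcal L$ are below $u\in\mathcal U$, then so is its lub.
- *Interlattice Glb Property.* If $l\in\mathcal L$ is below all members of a subset of $\mathcal U$, then it is below their glb.

These axioms do not mention $C$. The next definition says what it means for a framework to refine the intervals of $C$.

**Definition 3 (Refined Framework).** An approximation framework is a *refined framework over $C$* if its bounds and approximants can be identified with non-empty subsets of $C$ as follows.

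- The lower bounds are upward closed, are ordered by $\supseteq$, and include every $x^\uparrow$.
- The upper bounds are downward closed, are ordered by $\subseteq$, and include every $x^\downarrow$.
- We have $l\preceq u$ iff $l\cap u\ne\emptyset$. The approximant $(l,u)$ is $l\cap u$, it approximates exactly its members, and $\le_p$ is $\supseteq$.

Flowers form a refined framework, and so do the intervals of a complete lattice. In every refined framework all singletons are approximants, and we call them *exact*.

An *approximator of $O$* is a $\le_p$-monotone map $A:\mathcal B\to\mathcal B$ with $O[X]\subseteq A(X)$ for all $X$. For intervals and for flowers, the *ultimate* approximator maps $X$ to the smallest approximant that includes $O[X]$.

**Definition 4 (Well-Founded Induction).** An approximant $Y$ is

- an *application refinement* of $X$ if $A(X)\subseteq Y\subseteq X$;
- a *grounding refinement* of $X$ if $A(Y)\subseteq Y$ and $Y=(X^{\mathcal L},u)$ for some $u$ with $X^{\mathcal L}\preceq u\preceq X^{\mathcal U}$.

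A *well-founded induction* of $A$ starts at $C$, takes a refinement at successor stages, and takes the $\le_p$-lub at limits. It is *terminal* if its last member has no strictly more precise refinement.

The well-founded fixpoint $\mathit{WF}(A)$ is the last member of any terminal well-founded induction of $A$ (Denecker and Vennekens 2007; Vanbesien et al. 2025, Theorem 4). We use only this description of it.

## 3 The Most Refined Approximation Space

Flowers were introduced as one instance of the axioms. In fact, the axioms leave room for nothing finer.

**Proposition 1.** *Every approximant of a refined framework is a flower.*

The Glb Property forces a least element, and the Chain Property forces closure under chains. One might blame these two axioms and drop them. However, admitting any other set already lets the Kripke-Kleene fixpoint, the $\le_p$-least fixpoint of the approximator, draw circular conclusions.

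**Proposition 2.** *Let $C$ be finite. Let $\mathcal B$ be a family of non-empty subsets that contains $C$ and all singletons, and is closed under non-empty intersections. Suppose some member of $\mathcal B$ is not a flower. Then there is an operator whose most precise approximator on $\mathcal B$ has Kripke-Kleene fixpoint $\{b\}$, with $b$ not founded.*

To describe what flowers compute, we attach to each lower bound the states that it leaves open.

**Definition 5 (Generated Flower).** For $x\in C$, let $R(x)$ be the smallest flower $Y$ with least element $x$ such that $y\in Y$ and $x\le O(y)$ imply $O(y)\in Y$.

It exists because $x^\uparrow$ is such a flower and the conditions are preserved by intersection.

**Theorem 1.** *There is a least founded element $w$ with $\operatorname{glb}O[R(w)]\le w$. Put $\Phi(O)=R(w)$.*

1. *For every refined framework over $C$ and every approximator $A$ of $O$ in it, $\Phi(O)\subseteq\mathit{WF}(A)$.*
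2. *Equality holds for the ultimate approximator on flowers.*

So $\Phi(O)$ is the limit of all refinement. It is exact whenever $O$ is an iteration of monotone inductions in the following sense, which is modelled on the locally monotone operators of Bogaerts, Vennekens and Denecker (2016).

**Definition 6 (Layered Operator).** The operator $O$ is *layered* if there is an ordinal-indexed family of maps $\pi_\alpha$ from $C$ to bounded-complete cpos such that:

- the maps jointly separate the points of $C$;
- each map preserves non-empty glbs and lubs of non-empty chains;
- if $\pi_\gamma(x)=\pi_\gamma(y)$ for all $\gamma<\alpha$, and $\pi_\alpha(x)\le\pi_\alpha(y)$, then $\pi_\alpha(O(x))\le\pi_\alpha(O(y))$.

**Theorem 2.** *If $O$ is layered, then $\Phi(O)$ is exact.*

Example 1 is layered by the restrictions of belief states to $\{p\}$, $\{p,q\}$ and $\{p,q,r\}$. Each restriction of $O(Q)$ is determined by the earlier restrictions of $Q$.

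In Example 2, on the other hand, $R(\emptyset)$ is closed under $T_P$ and under subsets. It therefore contains every set in the sequence
$$\emptyset\mapsto\{q,r\}\mapsto\{q,s,t\}\supseteq\{s,t\}\mapsto\{p,q,r\}.$$
It also contains $\{p\}$ and $\{q\}$, whose images $\{r\}$ and $\{q,s\}$ are disjoint. Hence $\Phi(T_P)=R(\emptyset)$, and by Theorem 1 no refined framework decides any atom.

The fault lies in the second step, which continues from $\{q,r\}$ although $r$ has just lost its support. Approximation spaces must allow this step, because the approximants in a well-founded induction are invariant. We will see that a well-founded construction can do without invariance. It needs only two properties of $R$.

**Requirement 1.** *The states considered possible at $x$ form a convex set with least element $x$.*

**Requirement 2.** *Performing an induction makes no new state possible.*

## 4 Well-Founded Fixpoints Without an Approximation Space

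We now turn the two requirements into a definition.

**Definition 7 (Horizon).** A *horizon* for $O$ assigns to each $x\in C$ a convex set $H(x)$ with least element $x$, such that $x\leadsto z$ implies $H(z)\subseteq H(x)$. We write
$$S_H(x)=\operatorname{glb}O[H(x)].$$

Thus $S_H(x)$ is what the operator derives in every state that is still possible at $x$. The map $S_H$ need not be monotone, so the Knaster-Tarski theorem does not apply to it. Its iterations are nevertheless confluent.

**Definition 8 ($H$-Induction).** An *$H$-induction* is an induction $(x_i)_{i\le\beta}$ from $\bot$ with $x_{i+1}\le S_H(x_i)$ for all $i<\beta$. It is *terminal* if $S_H(x_\beta)\le x_\beta$.

**Theorem 3.** *Let $H$ be a horizon for $O$.*

1. *Every member of an $H$-induction is founded.*
2. *Terminal $H$-inductions exist, and all end in the same element $w_H$. It is the least founded $t$ with $S_H(t)\le t$, and $S_H(w_H)=w_H$.*
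3. *The set $\mathit{WF}_H=H(w_H)$ contains every stable fixpoint. If it is a singleton, its element is the unique stable fixpoint.*
4. *If $H'$ is a horizon with $H'(x)\subseteq H(x)$ for all $x$, then $\mathit{WF}_{H'}\subseteq\mathit{WF}_H$.*

We call $\mathit{WF}_H$ the *well-founded fixpoint of $H$*. By the last item, smaller horizons are more precise, and there is a smallest one.

**Proposition 3.** *The map $R$ is a horizon, and $\mathit{WF}_R=\Phi(O)$. The least horizon is*
$$H_*(x)=\bigcup\{[x,z]\mid x\leadsto z\}.$$

We abbreviate $S_{H_*}$, $w_{H_*}$ and $\mathit{WF}_{H_*}$ to $S_*$, $w_*$ and $\mathit{WF}_*(O)$. They depend on $O$ alone.

The construction differs from safe induction in two ways. A hypothetical continuation stops as soon as one of its conclusions is unsupported, which gives precision. A conclusion must also hold throughout the interval $[x,z]$, which excludes circularity.

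**Theorem 4.** *Let $O$ be an operator on a bounded-complete cpo. For every approximator $A$ of $O$ in every refined framework,*
$$\{\text{stable fixpoints of }O\}\ \subseteq\ \mathit{WF}_*(O)\ \subseteq\ \Phi(O)\ \subseteq\ \mathit{WF}(A).$$
*For Example 2, $\mathit{WF}_*(T_P)=\{\{q,s\}\}$, whereas no such $\mathit{WF}(A)$ decides any atom.*

In particular, $\mathit{WF}_*(O)$ is exact for every layered operator, and the construction does not need to be told the layers. The condition on chains in Definition 6 cannot be dropped, either for spaces or for horizons.

**Example 3.** Consider the infinite auto-epistemic theory
$$\{\neg Kp\Rightarrow a_0\}\ \cup\ \{Ka_n\Rightarrow a_{n+1},\ \ b_n\Leftrightarrow Ka_n\mid n\in\mathbb N\}.$$
The restrictions to $\{p\}$, to $\{p,a_0,a_1,\dots\}$ and to all atoms satisfy Definition 6, except for the preservation of lubs of chains. No horizon and no refined framework derives that $a_0$ is known.

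## 5 Hierarchy of Precision and Complexity

We now compare the costs of intervals, flowers and the least horizon. All programs in this section are finite and propositional.

**Definition 9 (Polynomial Presentation).** A family of instances $(C,O)$ is *polynomially presented* if, in terms of the size of the instance:

- the elements of $C$ are bit strings of a fixed polynomial length, and chains have polynomial length;
- $\bot$, membership in $C$, the order, binary glbs and $O$ are computable in polynomial time.

Normal programs are polynomially presented. So are weighted abstract dialectical frameworks with explicitly listed bounded-complete value orders and polynomial-time acceptance conditions. Auto-epistemic theories are not, since their exact spaces have exponential height.

**Theorem 5.** *The following problems are PSPACE-complete for normal programs $P$.*

1. *Decide whether a given atom belongs to the least element of $\Phi(T_P)$.*
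2. *Decide whether some approximator of $T_P$ in some refined framework has an exact well-founded fixpoint.*

*Hardness holds even if the rules for each atom together mention only a bounded number of atoms.*

The cost of flowers has the same cause as their failure on Example 2. An invariant set must follow the operator through states that undo earlier conclusions, and such a run can be exponentially long. An induction only goes upwards, so it is short.

**Theorem 6.** *For a polynomially presented family, $w_*$ can be computed, and membership in $\mathit{WF}_*(O)$ decided, in polynomial time with an NP oracle. Whenever some approximator of $O$ in some refined framework has an exact well-founded fixpoint $\{x\}$, this algorithm returns $x$.*

So the model can be found without finding a space that constructs it. For normal programs, the same upper bound is known for the ultimate approximator on intervals (Denecker, Marek and Truszczyński 2004). The last theorem shows that intervals already use all of this power, up to randomization.

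**Theorem 7.** *Let $g$ be computable in polynomial time with an NP oracle, with output length computable in polynomial time. There is a randomized polynomial-time algorithm that maps an input $v$ to a normal program and a list of its atoms, with the following property. With probability at least $2/3$, the ultimate well-founded fixpoint of the program on intervals is exact, and the truth values of the listed atoms spell $g(v)$.*

Taking $g$ to be the map to $w_*$, we can compile the least horizon into interval-AFT with polynomially many auxiliary atoms. Taking $g$ to be the characteristic function of a $\Delta_2^P$-complete set, we obtain hardness for intervals. By Theorem 4, exact interval fixpoints are also computed by the least horizon, so the hardness carries over.

The table gives the resulting complexity of deciding whether a normal program makes an atom true. Precision increases strictly from each row to the next.

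| Construction | Complexity |
|---|---|
| Intervals, ultimate approximator | $\Delta_2^P$-complete under randomized reductions |
| Flowers, ultimate approximator | PSPACE-complete |
| Least horizon | $\Delta_2^P$-complete under randomized reductions |

## Conclusion

The hierarchy of refined frameworks ends at flowers. Flowers are exact on layered operators, but they can miss simple conclusions and are PSPACE-complete on normal programs. Both drawbacks come from the invariance of approximants. The least horizon drops invariance and keeps confluence, foundedness and soundness for stable fixpoints. It is at least as precise as every refined framework, and on normal programs it has the worst-case complexity of the ultimate interval semantics, up to randomized reductions.

We have not determined the complexity of either construction for auto-epistemic logic, nor whether Theorem 7 can be derandomized. Example 3 also shows that infinite stratified theories with discontinuous layers need a further idea.

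## Supplementary Material

We treat horizons first, because the results on flowers use them.

### A Proofs for Horizons

Let $H$ be a horizon. Since $x\in H(x)$, we have $S_H(x)\le O(x)$. If $x\leadsto z$, then $z\in H(z)\subseteq H(x)$, and therefore
$$[x,z]\subseteq H(x)\qquad\text{and}\qquad S_H(x)\le S_H(z)\le O(z).\tag{1}$$

**Lemma A.** *If $t$ is founded, $x\le t$ and $x\le S_H(x)$, then $x\leadsto t$.*

*Proof.* Let $(y_j)_{j\le\beta}$ witness that $t$ is founded. Put $z_j=\operatorname{lub}\{x,y_j\}$, which exists because $t$ is an upper bound. This sequence increases from $x$ to $t$ and takes lubs at limits.

We show $z_{j+1}\le O(z_j)$ by induction on $j$. The induction hypothesis gives $x\leadsto z_j$, so $x\le S_H(x)\le O(z_j)$ by (1). Moreover $z_j\in[y_j,t]$, so $y_{j+1}\le O(z_j)$. Hence $z_{j+1}\le O(z_j)$. ∎

**Proof of Theorem 3.** Let $(x_i)_{i\le\beta}$ be an $H$-induction. For $i<k\le\beta$ we have $x_i\leadsto x_k$.

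*Item 1.* By (1), every $z\in[x_i,x_k]$ lies in $H(x_i)$, so $x_{i+1}\le S_H(x_i)\le O(z)$. Thus $x_k$ is founded.

*Item 2.* By (1), $x_{i+1}\le S_H(x_i)\le S_H(x_k)$ for all $i<k$. Since $x_k=\operatorname{lub}\{x_{i+1}\mid i<k\}$, we obtain
$$x_k\le S_H(x_k).\tag{2}$$
Hence a non-terminal $H$-induction can be extended by the strictly greater element $S_H(x_\beta)$. At limits it can be extended by the lub. As $C$ is a set, a terminal $H$-induction exists.

Let $t$ be founded with $S_H(t)\le t$. We show $x_i\le t$ by induction on $i$. The initial and limit cases are immediate. If $x_i\le t$, then (2) and Lemma A give $x_i\leadsto t$, so
$$x_{i+1}\le S_H(x_i)\le S_H(t)\le t.$$
By item 1, the last member of a terminal $H$-induction is itself such a $t$, so it is the least one. By (2) it is a fixpoint of $S_H$.

*Item 3.* A stable fixpoint $t$ is founded and satisfies $S_H(t)\le O(t)=t$. So $w_H\le t$. Lemma A gives $w_H\leadsto t$, and hence $t\in H(w_H)$. If $H(w_H)=\{w_H\}$, then $w_H=S_H(w_H)=O(w_H)$, so $w_H$ is a stable fixpoint and there is no other.

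*Item 4.* The element $w_{H'}$ is founded, and $S_H(w_{H'})\le S_{H'}(w_{H'})=w_{H'}$. So $w_H\le w_{H'}$, and Lemma A gives $w_H\leadsto w_{H'}$. Therefore $H'(w_{H'})\subseteq H(w_{H'})\subseteq H(w_H)$. ∎

**Proof of Proposition 3.** Every induction from $x$ stays in $R(x)$. At a successor stage, $x_i\in R(x)$ and $x\le x_{i+1}\le O(x_i)$ give $O(x_i)\in R(x)$, and then $x_{i+1}\in R(x)$ by convexity. At limits we use closure under chains.

If $z\in R(x)$, then $R(x)\cap z^\uparrow$ satisfies the conditions of Definition 5 for $z$, so $R(z)\subseteq R(x)$. Thus $R$ is a horizon. By Theorem 3, the element $w$ of Theorem 1 exists and equals $w_R$, so $\Phi(O)=\mathit{WF}_R$.

The set $H_*(x)$ is convex with least element $x$. Suppose $x\leadsto z$ and $y\in[z,z']$ with $z\leadsto z'$. Then $x\leadsto z'$ and $y\in[x,z']$. So $H_*$ is a horizon, and it is the least one by (1). ∎

### B Proofs for Approximation Spaces

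**Proof of Proposition 1.** Let $l$ be a lower bound. For every $x\in l$ we have $l\preceq x^\downarrow$. By the Glb Property, $l$ meets $\operatorname{glb}_{\mathcal U}\{x^\downarrow\mid x\in l\}$, say in $z$. Then $z\le x$ for all $x\in l$, so $l=z^\uparrow$. Thus $x\mapsto x^\uparrow$ is an order isomorphism from $C$ to $\mathcal L$.

Let $u$ be an upper bound and $D\subseteq u$ a non-empty chain. We have $x^\uparrow\preceq u$ for all $x\in D$, so the Chain Property gives $(\operatorname{lub}D)^\uparrow\preceq u$. As $u$ is downward closed, $\operatorname{lub}D\in u$.

Hence every approximant $z^\uparrow\cap u$ is convex, has least element $z$, and is closed under lubs of non-empty chains. ∎

**Proof of Proposition 2.** Let $X\in\mathcal B$ not be a flower. As $C$ is finite, $X$ is either not convex or not closed under binary glbs. In both cases there are $a,b\in X$ and $y\notin X$ with $\operatorname{glb}\{a,b\}\le y<b$.

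Define $O(y)=a$ and $O(z)=b$ for $z\ne y$. Let $A(Y)$ be the smallest member of $\mathcal B$ that includes $O[Y]$. Then $A(C)\subseteq X$, so $A(A(C))=\{b\}=A(\{b\})$. This is the Kripke-Kleene fixpoint.

Suppose $(y_j)$ witnesses that $b$ is founded. If $y_j\le y$, then $y\in[y_j,b]$, so $y_{j+1}\le\operatorname{glb}\{O(y),b\}\le y$. By induction all $y_j$ are below $y$, which contradicts $y<b$. ∎

For the ultimate approximator on flowers or on intervals, Definition 4 simplifies. The application refinements of $X$ are the approximants $Y$ with $O[X]\subseteq Y\subseteq X$. The grounding refinements are the invariant approximants $Y\subseteq X$ with the same least element as $X$.

**Proof of Theorem 1.** Write $w=w_R$ and $\Phi=R(w)$. By Theorem 3, $w$ is founded and $w=\operatorname{glb}O[\Phi]$. We first prove:

$(\ast)$ *An invariant flower $Y$ with least element $l\le w$ includes $\Phi$.*

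By Definition 5, $R(l)\subseteq Y$. Hence $O[R(l)]\subseteq Y\subseteq l^\uparrow$, that is, $l\le S_R(l)$. Lemma A gives $l\leadsto w$, so $\Phi=R(w)\subseteq R(l)\subseteq Y$.

*Item 1.* Let $(X_i)_{i\le\beta}$ be a well-founded induction of $A$. By Proposition 1 each $X_i$ is a flower. Call its least element $l_i$. We show by induction that $X_i$ is invariant and includes $\Phi$. This is clear for $X_0=C$.

- After an application refinement, $O[X_i]\subseteq X_{i+1}\subseteq X_i$, so $X_{i+1}$ is invariant. It includes $O[\Phi]$, so $l_{i+1}\le w$ and $(\ast)$ applies.
- After a grounding refinement, $X_{i+1}$ is invariant and $l_{i+1}=l_i\le w$, so $(\ast)$ applies again.
- At a limit, $X_\lambda=\bigcap_{i<\lambda}X_i$. Indeed, $X_\lambda$ is included in each $X_i$. Conversely, for $x$ in the intersection, $\{x\}$ is a $\le_p$-upper bound of the $X_i$, so $x\in X_\lambda$. Both properties pass to intersections.

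*Item 2.* Let $A$ be the ultimate approximator on flowers. The intersections above contain $\Phi$ and hence are flowers, so a terminal well-founded induction exists. Take any such induction, and write $X=X_\beta$ and $l=l_\beta$. By item 1, $l\le w$.

The sequence $(l_i)$ witnesses that $l$ is founded. At a limit $\lambda$, the lub of the earlier $l_i$ lies in every earlier $X_i$, so it equals $l_\lambda$. For a successor, let $z\in[l_i,l]\subseteq X_i$. An application refinement gives $O(z)\in X_{i+1}$. For a grounding refinement we have $O(z)\in X_i$ and $l_{i+1}=l_i$. In both cases $l_{i+1}\le O(z)$.

Since $X$ is invariant, $R(l)\subseteq X$ and $O[R(l)]\subseteq l^\uparrow$. So $R(l)$ is invariant, and it is a grounding refinement of $X$. By terminality, $X=R(l)$.

The flower $X\cap S_R(l)^\uparrow$ includes $O[X]$, so it is an application refinement of $X$. By terminality, $S_R(l)\le l$. The minimality of $w$ now gives $w\le l$. Hence $X=R(w)=\Phi$. ∎

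**Proof of Theorem 2.** Keep $w$ and $\Phi$ as above. Since $w=\operatorname{glb}O[\Phi]$, the flower $\Phi=R(w)$ is invariant. We show by induction on $\alpha$ that $\pi_\alpha$ is constant on $\Phi$. Each $\pi_\alpha$ is monotone, because it preserves glbs.

Suppose the earlier maps are constant on $\Phi$. For $y\in\Phi$ we have $\pi_\alpha(w)\le\pi_\alpha(y)$, and hence $\pi_\alpha(O(w))\le\pi_\alpha(O(y))$. Therefore
$$\pi_\alpha(w)=\operatorname{glb}\{\pi_\alpha(O(y))\mid y\in\Phi\}=\pi_\alpha(O(w)).$$

Let $Y=\{y\in\Phi\mid\pi_\alpha(y)=\pi_\alpha(w)\}$. It is a flower with least element $w$, since $\pi_\alpha$ is monotone and preserves lubs of non-empty chains. For $y\in Y$, Definition 6 applied in both directions gives $\pi_\alpha(O(y))=\pi_\alpha(O(w))=\pi_\alpha(w)$. So $Y$ is invariant, and $\Phi=R(w)\subseteq Y$.

As the maps separate points, $\Phi=\{w\}$. ∎

**Proof of Theorem 4.** The inclusions follow from Theorem 3 (items 3 and 4), Proposition 3 and Theorem 1. The failure of refined frameworks on Example 2 was shown in Section 3.

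For that program, the states $z$ with $\emptyset\leadsto z$ and their images are as follows.

| $z$ | $T_P(z)$ |
|---|---|
| $\emptyset$ | $\{q,r\}$ |
| $\{q\}$, $\{q,s\}$ | $\{q,s\}$ |
| $\{r\}$, $\{r,t\}$ | $\{q,r,t\}$ |
| $\{q,r\}$, $\{q,r,t\}$ | $\{q,s,t\}$ |

No induction continues from the last row. So no member of $H_*(\emptyset)$ contains $p$, and $S_*(\emptyset)=\{q\}$. Next, $H_*(\{q\})=\{\{q\},\{q,s\}\}$ and $S_*(\{q\})=\{q,s\}$. Finally, $\{q,s\}$ is a fixpoint of $T_P$, so $H_*(\{q,s\})=\{\{q,s\}\}$. ∎

**Proof for Example 3.** The restriction of $O(Q)$ to $\{p\}$ is constant. Once $Kp$ is fixed, its restriction to $\{p,a_0,a_1,\dots\}$ is monotone in the set of known $a_n$. Once that set is fixed too, so is $O(Q)$. Restrictions preserve unions, which are the glbs. This verifies the stated parts of Definition 6.

Let $M_m$ be the set of interpretations in which $a_0,\dots,a_m$ are true and $b_n$ is true exactly for $n<m$. These sets are pairwise disjoint. If $Q$ does not know $p$ and knows $a_n$ exactly for $n<m$, then $O(Q)=M_m$. Put $N=O(\emptyset)\cup\bigcup_m M_m$. This state knows neither $p$ nor any $a_n$, because $O(\emptyset)$ leaves $a_0$ free and $M_0$ leaves the others free.

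Let $Q\supseteq N$. Put $Q_0=Q$ and $Q_{i+1}=\bigcup_{m\ge i}M_m$. Then $Q_i\supseteq Q_{i+1}\supseteq M_i=O(Q_i)$, so this is an induction, and its limit is $\emptyset$. For any horizon $H$, the set $H(Q)$ therefore contains $\emptyset$ and all $Q_i$. Hence $S_H(Q)\supseteq N$.

It follows that all members of an $H$-induction include $N$, so $w_H$ does not know $a_0$. For refined frameworks, take $H=R$ and apply Theorem 1. ∎

### C Proofs for Complexity

**Proof of Theorem 5.** By Theorem 1, the second problem asks whether $\Phi(T_P)$ is a singleton. This holds iff $T_P(w_R)=w_R$.

*Membership.* Form the graph on $x^\uparrow$ with an edge from $y$ to $y'$ when $y'\subseteq y$ or $y'\subseteq T_P(y)$. Then $R(x)$ is the set of vertices reachable from $x$, which is decidable in polynomial space (Savitch 1970). Enumerating the vertices gives $S_R(x)$, and iterating $S_R$ from $\emptyset$ gives $w_R$.

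*Hardness.* Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Assume that halting configurations repeat forever, and that the machine accepts by entering a designated state on a blank first cell. On a given input, write configurations as words of polynomial length $N$ over a fixed alphabet, with the state attached to the scanned symbol. The next symbol in a cell is a function $\delta$ of the symbols in that cell and its two neighbours.

Use an atom $c_{i,\sigma}$ for "cell $i$ holds $\sigma$". Let $K_t$ be the set of $N$ atoms that describes the configuration at time $t$. Let $\mathit{acc}$ be the atom for the accepting symbol in the first cell. With two further atoms $q$ and $\mathit{run}$, the program is
$$\begin{aligned}
q&\leftarrow\neg\mathit{acc},\\
\mathit{run}&\leftarrow\neg q,\\
c&\leftarrow\neg q,\ \neg\mathit{run}\qquad\text{for each }c\in K_0,\\
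c_{i,\delta(\rho,\sigma,\tau)}&\leftarrow\neg q,\ \mathit{run},\ c_{i-1,\rho},\ c_{i,\sigma},\ c_{i+1,\tau}.
\end{aligned}$$
At the two ends of the tape, the missing neighbour is a fixed end marker and its literal is omitted. The rules for each atom mention boundedly many atoms.

We claim that $R(\emptyset)$ is the family $\mathcal D$ of all subsets of the sets $K_t\cup\{q,\mathit{run}\}$, apart possibly from some that contain $q$. Let $y\subseteq K_t\cup\{q,\mathit{run}\}$.

- If $q\in y$, then $T_P(y)\subseteq\{q\}$.
- If $q,\mathit{run}\notin y$, then $T_P(y)\subseteq K_0\cup\{q,\mathit{run}\}$.
- Otherwise, $T_P(y)\subseteq K_{t+1}\cup\{q,\mathit{run}\}$.

So $\mathcal D$ is an invariant flower, and $R(\emptyset)\subseteq\mathcal D$. Conversely, $T_P(\emptyset)=K_0\cup\{q,\mathit{run}\}$ and $T_P(K_t\cup\{\mathit{run}\})\supseteq K_{t+1}\cup\{\mathit{run}\}$. So $R(\emptyset)$ contains $\{q\}$ and all subsets of every $K_t\cup\{\mathit{run}\}$.

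Hence some member of $R(\emptyset)$ contains $\mathit{acc}$ iff the machine accepts. Also, $T_P(\{q\})=\{q\}$, so $S_R(\emptyset)\subseteq\{q\}$.

If the machine rejects, then $S_R(\emptyset)=\{q\}$ and $\Phi(T_P)=\{\{q\}\}$. If it accepts, then $S_R(\emptyset)=\emptyset$, and $\Phi(T_P)$ contains both $\emptyset$ and $\{q\}$. Since PSPACE is closed under complement, both problems are PSPACE-hard. ∎

**Proof of Theorem 6.** In a finite poset, an induction increases only at successor stages. Its distinct values therefore form a finite, strictly increasing induction, which has polynomial length. So the relation $y\in H_*(x)$ is in NP: guess such an induction from $x$ to some $z$, and check that $x\le y\le z$.

To compute $S_*(x)$, start with $d=O(x)$. Ask the oracle whether some $y\in H_*(x)$ has $d\not\le O(y)$. If so, find one by prefix search and replace $d$ by $\operatorname{glb}\{d,O(y)\}$. Each replacement strictly decreases $d$ and preserves $S_*(x)\le d$. After polynomially many replacements no such $y$ remains, and then $d=S_*(x)$.

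The iterates of $S_*$ from $\bot$ form an $H_*$-induction, so they reach $w_*$ in polynomially many steps. One more query decides membership in $H_*(w_*)$. If $\mathit{WF}(A)=\{x\}$, then $w_*\in\mathit{WF}_*(O)\subseteq\{x\}$ by Theorem 4. ∎

For Theorem 7 we first show that intervals can answer adaptive queries that have at most one witness.

**Lemma B.** *Let $Z_1,\dots,Z_m$ be disjoint finite sets of atoms, with $e_i\in Z_i$. Let $\varphi_i$ be a CNF over $Z_i\cup\{e_1,\dots,e_{i-1}\}$ that contains the clause $\neg e_i$. Define bits $b_i$ recursively: $b_i=1$ iff the formula $\varphi_i'$, obtained from $\varphi_i$ by substituting $b_j$ for $e_j$ for all $j<i$, is unsatisfiable.*

*From the $Z_i$ and $\varphi_i$ one can construct a normal program in polynomial time with the following property. If every $\varphi_i'$ has at most one model over $Z_i$, then its ultimate well-founded fixpoint on intervals is exact and gives each $e_i$ the value $b_i$.*

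*Proof.* For each $z\in Z_i$, take the rule $z\leftarrow z$. For each clause of $\varphi_i$, also take the rule with head $z$ whose body consists of the complements of the literals of the clause. The resulting program $P$ satisfies
$$T_P(y)\cap Z_i=\begin{cases}y\cap Z_i&\text{if }y\models\varphi_i,\\ Z_i&\text{otherwise.}\end{cases}$$

Let $M_i\subseteq Z_i$ be the model of $\varphi_i'$ if there is one, and let $M_i=Z_i$ otherwise. Then $e_i\in M_i$ iff $b_i=1$. Consider the intervals
$$X_i=\{y\mid y\cap Z_j=M_j\text{ for all }j\le i\}.$$
For $y\in X_{i-1}$, the set $T_P(y)\cap Z_i$ is either $M_i$ or $Z_i$. It is $M_i$ when $y\in X_i$. Hence every $X_i$ is invariant.

The interval $X_i'=\{y\in X_{i-1}\mid M_i\subseteq y\}$ includes $T_P[X_{i-1}]$, so it is an application refinement of $X_{i-1}$. The interval $X_i\subseteq X_i'$ is invariant and has the same least element as $X_i'$, so it is a grounding refinement of $X_i'$. Thus $X_0,X_1',X_1,\dots,X_m$ is a well-founded induction. It ends in the singleton $\{M_1\cup\dots\cup M_m\}$, so it is terminal. ∎

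**Proof of Theorem 7.** We make witnesses unique by randomization, an idea due to Valiant and Vazirani (1986). We use the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Give the elements of an $N$-element set independent uniform weights from $\{1,\dots,W\}$. Then any fixed non-empty family of subsets has a unique member of minimum weight with probability at least $1-N/W$.

Let an oracle machine compute $g(v)$ with at most $k$ satisfiability queries, each on at most $N$ variables, where $k$ and $N$ are polynomial in $|v|$. Choose weights for the variables with $W=3kN$. Replace each query $\psi$ by the queries "does $\psi$ have a model of weight $t$?" for $t=0,\dots,NW$, stopping at the first positive answer. The witnesses of such a query are these models, padded with zeros to length $N$.

The original queries are still answered correctly, so their sequence does not depend on the weights. By the union bound, with probability at least $2/3$ every query that is actually asked has at most one witness.

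Pad the computation with queries that have no witness, so that it asks exactly $k(NW+1)$ queries. Then ask one trivial query for each output bit. It has no witness if the bit is $1$, and exactly one if the bit is $0$.

Now fix $v$ and the weights, and clock the machine. Consider the predicate "$z$ is a witness for the $i$-th query, if $e_1,\dots,e_{i-1}$ record which earlier queries had no witness". A circuit for it can be built in polynomial time. Convert the circuit to a CNF $\varphi_i$, with a fresh atom for each gate and clauses that fix the value of each gate and assert the output. Add the clause $\neg e_i$. Let $Z_i$ consist of $e_i$, the gate atoms and fresh atoms for the bits of $z$.

For fixed values of $e_1,\dots,e_{i-1}$, the models of $\varphi_i$ over $Z_i$ correspond bijectively to the witnesses. By induction on $i$, the bit $b_i$ of Lemma B is therefore $1$ iff the $i$-th query of the actual computation has no witness. With probability at least $2/3$ the hypothesis of the lemma holds. The well-founded fixpoint is then exact, and the atoms $e_i$ of the final queries spell $g(v)$. ∎
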